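# The Kernel Estimate is Stable Uniformly in the Smoothing Factor

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $J_{nh}$ be the $L_1$ error of the kernel estimate with kernel $K$ and smoothing factor $h$, based on $n$ observations from a density $f$ on $R^d$. Devroye's exponential inequality controls $J_{nh}-EJ_{nh}$ for one $h$ at a time. We move the supremum over $h$ inside the probability: for every integrable kernel there are numbers $r_n\to0$ such that

$$\sup_f P\Big(\sup_{h>0}|J_{nh}-EJ_{nh}|>r_n+\varepsilon\Big)\le \exp\Big(-\frac{n\varepsilon^2}{2(\int|K|)^2}\Big).$$

The worst-case expected value of the supremum is of exact order $\sqrt{\log\log n/n}$ for the normal and other analytic kernels, and of exact order $\sqrt{\log n/n}$ for the uniform, triangular and Epanechnikov kernels. These rates also hold as almost sure upper bounds for every density. For the second group of kernels, the factor $\sqrt{\log n}$ cannot be reduced even along a single sequence such as $h_n=n^{-1/(d+4)}$.

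## 1. Introduction

Let $X_1,X_2,\ldots$ be independent with density $f$ on $R^d$. A *kernel* is an integrable function $K$ with $\int K=1$. It may take negative values. Put $\kappa=\int|K|$, $K_h(x)=h^{-d}K(x/h)$, and

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_{nh}=\int|f_{nh}-f|,\qquad Z_{nh}=J_{nh}-EJ_{nh}.$$

Devroye (1988a, Theorem 1) proved that $P(|Z_{nh}|>\varepsilon)\le2\exp(-n\varepsilon^2/(32\kappa^2))$ for all $f$ and $h$. He deduced that the estimate is *relatively stable*, meaning that $J_{nh}/EJ_{nh}\to1$ in probability, as soon as $\sqrt n\,EJ_{nh}\to\infty$. The inequality of McDiarmid (1989) later gave

$$\sup_{f}\,\sup_{h>0}P(|Z_{nh}|>\varepsilon)\le 2e^{-n\varepsilon^2/(2\kappa^2)}\tag{1}$$

(Devroye, 1991; see also Pinelis, 1990).

The constant in this exponent cannot be improved in general. Let $K\ge0$ have compact support, and let $f$ be uniform on two distant unit balls. For $h\le1$ we have $J_{nh}\ge2|N/n-1/2|$ with $N$ binomial $(n,1/2)$, and one can apply Cramér's theorem along a consistent sequence of smoothing factors.

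What limits (1) is that $h$ must be fixed before the data are seen. Whoever selects $h$ from the data, or compares a selection rule with the best $h$ for the sample, needs the whole error curve to be near its mean. The relevant quantity is

$$\Delta_n=\sup_{h>0}|J_{nh}-EJ_{nh}|.$$

A union bound over a grid does not give a distribution-free result, since $f$ may have structure at arbitrarily many scales. It also costs a factor $\sqrt{\log n}$. We will see that this cost is real for some of the usual kernels and not for others.

The closest earlier work is Devroye's. The argument behind Theorem 9 of Devroye (1988a) leads to $\Delta_n=O(\sqrt{\log n/n})$ almost surely when $d=1$, $K$ is Lipschitz with compact support, and both $\int f\log(1+f)$ and $\int f(x)\log(1+|x|)\,dx$ are finite. That bound is asymptotic and is not uniform in $f$. Grid arguments of the same kind are used in Devroye (1989).

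More is known about the variation term $\int|f_{nh}-Ef_{nh}|$. Giné, Mason and Zaitsev (2003) proved a central limit theorem for it, uniformly over classes of kernels. Gao (2008) obtained a law of the iterated logarithm, and Goldenshluger and Lepski (2011) gave upper envelopes over totally bounded families of weights. These results do not transfer to $J_{nh}$, where the bias is inside the absolute value. Our lower bounds are in fact produced by sign changes of the bias.

## 2. Main Results

We write $\|\cdot\|$ for the $L_1$ norm. The map $h\mapsto K_h$ is continuous in $L_1$, so suprema over $h$ may be restricted to the rationals.

A kernel is *regular* if it is bounded and, for some $\beta\in(0,1]$, some $C$ and all $0<t\le1$,

$$\int_{|x|>1/t}|K|+\sup_{|y|\le t}\|K(\cdot+y)-K\|+\|K_{1+t}-K\|\le Ct^\beta.\tag{2}$$

Continuity is not required. For such a kernel, let $q_n$ be the least integer $q\ge1$ for which there is a polynomial $P_s$ in $s$, of degree at most $q$ and with coefficients in $L_1$, satisfying

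$$\sup_{0\le s\le1}\|K_{e^s}-P_s\|\le n^{-2}.$$

By (2), $\|K_{e^s}-K_{e^{s'}}\|\le C|s-s'|^\beta$, so Bernstein polynomials give $q_n\le Cn^{4/\beta}$.

A regular kernel is *analytic* if $s\mapsto K_{e^s}$ extends to a holomorphic map from a complex neighborhood of $[0,1]$ into complex $L_1$. The Chebyshev series of this map converges geometrically, and hence $q_n=O(\log n)$. The normal, Laplace and Cauchy kernels are analytic, as are the higher order kernels obtained by multiplying the normal density by a polynomial. In each case the defining formula extends to $|\mathrm{Im}\,s|<\pi/4$.

From now on, $C$ and $c$ are positive constants that may change from line to line. They depend only on $K$ and $d$ unless we say otherwise.

**Theorem 1.** *For every kernel $K$ there is a sequence $r_n\to0$ such that for all densities $f$ on $R^d$, all $n\ge3$ and all $\varepsilon>0$,*

$$E\Delta_n\le r_n,\qquad P(\Delta_n>r_n+\varepsilon)\le e^{-n\varepsilon^2/(2\kappa^2)}.$$

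*If $K$ is regular, one can take*

$$r_n=C\sqrt{\frac{\log(q_n\log n)}{n}}.$$

*In particular, one can take $r_n=C\sqrt{\log n/n}$ for regular kernels, and $r_n=C\sqrt{\log\log n/n}$ for analytic kernels.*

The exponent is that of (1), and neither $f$ nor the range of $h$ is restricted. For an analytic kernel and $0<\theta<1$, the theorem implies

$$\sup_fP\Big(\sup_{h>0}|Z_{nh}|>\varepsilon\Big)\le(\log n)^{C/(1-\theta)}e^{-\theta n\varepsilon^2/(2\kappa^2)}.$$

The same rates hold with probability one.

**Theorem 2.** *Let $K$ be regular and $L_n=\log n$, or let $K$ be analytic and $L_n=\log\log n$. Then for every density $f$,*

$$\limsup_{n\to\infty}\sqrt{n/L_n}\;\Delta_n\le C\quad\text{almost surely.}$$

For the lower bounds we need one more class. A regular even kernel is *oscillating* if

$$\hat K(u):=\int K(x)\cos(ux_1)\,dx=u^{-\alpha}(\psi(u)+o(1))\quad\text{as }u\to\infty,$$

where $\alpha>0$ and $\psi$ is continuous, periodic and not constant. Examples are the triangular kernel and the kernels on $R^d$ proportional to $(1-|x|^2)^rI_{[|x|<1]}$, $r\ge0$, by the asymptotics of Bessel functions. The latter include the uniform, Epanechnikov and biweight kernels.

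The densities form a complete metric space under the $L_1$ distance. A set of densities is *residual* if it contains a dense $G_\delta$.

**Theorem 3.** *Let $K$ be regular and $L_n=\log\log n$, or let $K$ be oscillating and $L_n=\log n$. Then for all large $n$,*

$$\sup_fE\Delta_n\ge c\sqrt{L_n/n}.$$

*Moreover, for a residual set of densities, $\limsup\sqrt{n/L_n}\,\Delta_n\ge c$ almost surely.*

Thus no regular kernel attains the rate $n^{-1/2}$, and

$$\sup_fE\Delta_n\asymp\begin{cases}\sqrt{\log\log n/n}&\text{for analytic kernels,}\\[2pt] \sqrt{\log n/n}&\text{for oscillating kernels.}\end{cases}$$

We have not determined the best constants, nor the exact order for every kernel outside these two classes.

Devroye (1988a, Theorem 3) showed that $Z_{nh_n}=O(\sqrt{\log n/n})$ almost surely for each deterministic sequence $h_n$, and suspected that this rate could be improved. Theorem 2 confirms his suspicion for analytic kernels. For oscillating kernels his rate is exact, even for the most common sequences.

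**Theorem 4.** *Let $K$ be oscillating, and let $h_n=n^{-a}$ with $0<a<1/d$. For a residual set of densities,*

$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,|J_{nh_n}-EJ_{nh_n}|\ge c\quad\text{almost surely,}$$

*where $c>0$ depends only on $K$, $d$ and $a$.*

## 3. Some Lemmas

Two standard inequalities will be used repeatedly. If $F$ is a function of $N$ independent variables, and changing one variable changes $F$ by at most $b$, then (McDiarmid, 1989)

$$P(F-EF>\varepsilon)\le\exp(-2\varepsilon^2/(Nb^2)).\tag{3}$$

Next, let $Y_1,\ldots,Y_N$ be sums of martingale differences. Suppose that in each sum the differences are bounded by $b$ and the conditional variances add up to at most $v$. Bernstein's inequality for martingales (Freedman, 1975) and a union bound give

$$E\max_j|Y_j|\le C\big(\sqrt{v\log 2N}+b\log2N\big).\tag{4}$$

The first lemma reduces a nonlinear supremum to a linear one. It is a product-space form of the dimension-free Pisier inequality of Ivanisvili, van Handel and Volberg (2020), and the proof follows their idea. See Gordin (2024) for related extensions.

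**Lemma 1.** *Let $X=(X_1,\ldots,X_n)$. For $t$ in a countable set, let $F_t$ and $F_t^{(i)}$ be uniformly bounded measurable functions, with $F_t^{(i)}$ not depending on the $i$-th variable. Put $D_i(t)=F_t(X)-F_t^{(i)}(X)$. Then*

$$E\sup_t|F_t(X)-EF_t(X)|\le\int_0^1E_p\sup_t\Big|\sum_{i=1}^n(\xi_i-p)D_i(t)\Big|\,\frac{dp}{p(1-p)},$$

*where under $E_p$ the $\xi_i$ are independent Bernoulli $(p)$ variables, independent of $X$.*

*Proof of Lemma 1.* Take an independent copy $X'$ of $X$. Let $Y_i=X_i$ if $\xi_i=1$, and $Y_i=X_i'$ otherwise. The polynomial $\Phi_t(p)=E_p(F_t(Y)\mid X)$ satisfies $\Phi_t(0)=EF_t(X)$ and $\Phi_t(1)=F_t(X)$. Differentiating the Bernoulli weights gives

$$p(1-p)\Phi_t'(p)=\sum_iE_p\big((\xi_i-p)F_t(Y)\mid X\big)=\sum_iE_p\big((\xi_i-p)(F_t(Y)-F_t^{(i)}(Y))\mid X\big),$$

because $\xi_i$ and $F_t^{(i)}(Y)$ are independent given $X$. Integrate in $p$, and take the supremum and the expectation. Finally, note that $(Y,\xi)$ and $(X,\xi)$ have the same law. □

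We apply this to the amount by which $nJ_{nh}$ falls short of its trivial upper bound. With $k_i(x)=K_h(x-X_i)$, put

$$A=\sum_ik_i^+,\qquad B=nf+\sum_ik_i^-,\qquad U_{nh}=n(\kappa+1-J_{nh})=2\int\min(A,B).\tag{5}$$

Note that $U_{nh}$ is nonnegative and nondecreasing in $n$. Let $D_i(h)$ be the decrease in the last expression when $k_i$ is replaced by zero. Writing $S=\sum_jk_j-nf$, we have

$$D_i(h)=\kappa-\int\big(|S|-|S-k_i|\big)\in[0,2\kappa].\tag{6}$$

The next three lemmas hold for every value of the sample. The first is a self-bounding property in the sense of Boucheron, Lugosi and Massart (2013).

**Lemma 2.** $\sum_iD_i(h)\le2U_{nh}$.

*Proof of Lemma 2.* Fix $x$. The function $t\mapsto\min(t,B)$ is concave and vanishes at zero. So if $k_i>0$, deleting $k_i$ lowers $\min(A,B)$ by at most $(k_i/A)\min(A,B)$. If $k_i<0$, the decrease is likewise at most $(|k_i|/B)\min(A,B)$. Sum over $i$ and integrate. □

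The following lemma removes all conditions on $f$. It says that only a few scales matter, although we do not know where they are.

**Lemma 3.** *Let $K$ be regular and $n\ge4$. Then*

$$\int_0^\infty(U_{nh}-1)^+\,\frac{dh}h\le Cn\log^2n.\tag{7}$$

*For $4/n\le\eta\le1$, each of the sets $\{s:U_{n,e^s}>\eta n\}$ and $\{s:EU_{n,e^s}>\eta n\}$ meets at most $C\eta^{-1-1/\beta}\log^2n$ of the intervals $[j,j+1]$, $j$ an integer.*

*Proof of Lemma 3.* Put $T=\sum_jk_j$. Since $|T-nf|\ge|T|+nf-2\min(|T|,nf)$,

$$U_{nh}\le\big(n\kappa-\|T\|\big)+2n\int\min(|f_{nh}|,f).\tag{8}$$

Fix $R\ge1$. Let $M_i(r)\ge1$ be the number of $j$ with $|X_j-X_i|\le r$, and let $B_i$ be the ball with center $X_i$ and radius $Rh$. If $x$ lies in exactly $l$ of these balls, then each of them has $M_i(2Rh)\ge l$. Hence

$$\sum_i I_{B_i}/M_i(2Rh)\le1.$$

By (2), $\int_{B_i}|k_i|\ge\kappa-CR^{-\beta}$. Also $\|k_j-k_i\|\le CR^{-\beta}$ if $|X_j-X_i|\le h/R$, and $\int_{B_i}|k_j|\le CR^{-\beta}$ if $|X_j-X_i|>2Rh$. Each remaining $k_j$ has norm $\kappa$. Therefore

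$$\int_{B_i}|T|\ge\kappa\big(2M_i(h/R)-M_i(2Rh)\big)-CnR^{-\beta}.$$

Divide by $M_i(2Rh)$, sum over $i$, and use $1-u\le\log(1/u)$. This gives

$$n\kappa-\|T\|\le2\kappa\sum_i\log\frac{M_i(2Rh)}{M_i(h/R)}+Cn^2R^{-\beta}.$$

Now consider the integral in (8). The set $\{h^df>R\}$ has volume at most $h^d/R$, and $|f_{nh}|\le Ch^{-d}$, so this set contributes at most $C/R$. The set $\{h^df<R^{-d-1}\}$ contributes at most $Cn/R$ inside $\bigcup B_i$, by bounding $f$. Outside $\bigcup B_i$, the integral of $|f_{nh}|$ is at most $CR^{-\beta}$. Altogether,

$$U_{nh}\le Cn^2R^{-\beta}+2\kappa\sum_i\log\frac{M_i(2Rh)}{M_i(h/R)}+2n\int f\,I_{[R^{-d-1}\le h^df\le R]}.$$

Choose $R=n^{C'}$, with $C'$ so large that the first term is at most one. The function $\log M_i$ is monotone with values in $[0,\log n]$. Hence each logarithm in the sum has integral at most $\log(2R^2)\log n$ with respect to $dh/h$. By Fubini's theorem, the last term has integral $2n(1+2/d)\log R$. This proves (7). By Jensen's inequality, (7) also holds for $EU_{nh}$.

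Finally, $|U_{n,e^s}-U_{n,e^{s'}}|\le Cn|s-s'|^\beta$. If $U_{n,e^s}>\eta n$ somewhere in $[j,j+1]$, then $U_{n,e^s}-1\ge\eta n/4$ on a subinterval of length $c\eta^{1/\beta}$. The count follows from (7), and the same argument applies to the mean. □

Let $\mathcal D=\{(D_1(h),\ldots,D_n(h)):h>0\}$, and give $R^n$ the norm $|v|_1=n^{-1}\sum|v_i|$.

**Lemma 4.** *Let $K$ be regular and $4/n\le\eta\le1$. Then $\mathcal D$ contains a $4\eta$-net with at most $Cq_n^3\eta^{-2-1/\beta}\log^2n$ points.*

*Proof of Lemma 4.* By Lemma 2, the vectors with $U_{nh}\le\eta n$ form a set of diameter at most $4\eta$. By Lemma 3, it remains to cover the vectors with $\log h$ in one unit interval by $Cq^3/\eta$ sets of diameter at most $4\eta$, where $q=q_n$. After rescaling the data and $f$, we may take $h=e^s$, $0\le s\le1$.

Replace $K_{e^s}$ by $P_s$ in (6), and denote the resulting quantities by $\tilde k_i$, $\tilde S$ and $\tilde D_i$. Then $|\tilde D_i-D_i|\le2n\cdot n^{-2}\le\eta/2$. For fixed $x$, both $\tilde k_i$ and $\tilde S$ are polynomials in $s$ of degree at most $q$, and

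$$|\tilde S|-|\tilde S-\tilde k_i|=\int_0^1\tilde k_i\,\operatorname{sign}(\tilde S-\theta\tilde k_i)\,d\theta.$$

As a function of $s\in[0,1]$, the sign has total variation at most $2q$, and $\tilde k_i$ has total variation at most $2q\max_s|\tilde k_i|$. Markov's inequality for polynomials, $\max_s|\partial_s\tilde k_i|\le2q^2\max_s|\tilde k_i|$, implies that $\max_s|\tilde k_i|\le8q^2\int_0^1|\tilde k_i|\,ds$. The left side of the display therefore has total variation at most $32q^3\int_0^1|\tilde k_i|\,ds$.

Integrating over $x$, we see that the continuous curve $s\mapsto(\tilde D_1,\ldots,\tilde D_n)$ has length at most $32q^3(\kappa+1)$. Cut it into arcs of length at most $\eta$. The corresponding subsets of $\mathcal D$ have diameter at most $2\eta$. □

## 4. Proof of Theorem 1

Changing one observation changes every $J_{nh}$, and hence $\Delta_n$, by at most $2\kappa/n$. By (3), it suffices to bound $E\Delta_n$.

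Let $K$ be regular. Since $\Delta_n\le\kappa+1$, we may assume that $n$ is large. Put $\lambda=\log(q_n\log n)$, so that $1\le\lambda\le C\log n$. Fix the sample and apply Lemma 4 twice, with $\eta=1/\log n$ and with $\eta=4/n$. For $v\in\mathcal D$, let $v'$ and $v''$ be nearest points in the two nets, and write

$$v=v'+(v''-v')+(v-v'').$$

The first term takes at most $e^{C\lambda}$ values, each of squared Euclidean length at most $Cn$. The second takes at most $n^C$ values, each of squared Euclidean length at most $Cn/\log n$. All coordinates are bounded by $2\kappa$. The third term satisfies $\sum|v_i-v_i''|\le16$. With $\bar p=\min(p,1-p)$, inequality (4) gives

$$E_p\Big(\sup_{v\in\mathcal D}\Big|\sum_i(\xi_i-p)v_i\Big|\ \Big|\ X\Big)\le C\big(\sqrt{n\bar p\lambda}+\log n\big).$$

The left side is also at most $2\kappa nE_p|\xi_1-p|\le4\kappa n\bar p$. Since $U_{nh}-EU_{nh}=-nZ_{nh}$, Lemma 1 yields

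$$nE\Delta_n\le C\int_0^{1/n}n\,dp+C\int_{1/n}^{1/2}\big(\sqrt{np\lambda}+\log n\big)\frac{dp}p\le C\big(\sqrt{n\lambda}+\log^2n\big)\le C\sqrt{n\lambda}.$$

An arbitrary kernel $K$ is an $L_1$ limit of regular kernels $K'$. Replacing $K$ by $K'$ changes $\Delta_n$ by at most $2\|K-K'\|$. Thus $r_n=\sup_fE\Delta_n$ tends to zero in this case too. □

## 5. Data-Based Smoothing Factors

Let $H=H_n$ be any positive measurable function of $X_1,\ldots,X_n$, and write $\mu_n(h)=EJ_{nh}$. The error $J_{nH}$ has to be compared with the random variable $\mu_n(H)$, because it need not be close to its own mean.

For example, let $K$ be triangular and $f$ uniform on $[0,1]$. Take $H=1$ if $X_1<1/2$, and $H=n^{-1/5}$ otherwise. Then $J_{nH}\to\|K*f-f\|I_{[X_1<1/2]}$ almost surely, so $|J_{nH}-EJ_{nH}|$ has a positive limit. Theorems 6, 7 and 9 of Devroye (1988a) are centered at $EJ_{nH}$ and therefore need correcting. With the centering $\mu_n(H)$, no condition on $H$, or on the peaks or tails of $f$, is required.

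**Theorem 5.** *For every kernel, every density and every $H$, with $r_n$ as in Theorem 1,*

$$P(|J_{nH}-\mu_n(H)|>r_n+\varepsilon)\le e^{-n\varepsilon^2/(2\kappa^2)},\qquad 0\le\inf_hEJ_{nh}-E\inf_hJ_{nh}\le r_n.$$

*Suppose further that $K$ and $L_n$ are as in Theorem 2 and that $\sqrt{n/L_n}\inf_h\mu_n(h)\to\infty$. Then*

$$\sup_{h>0}\Big|\frac{J_{nh}}{EJ_{nh}}-1\Big|\to0\quad\text{almost surely,}$$

*and $f_{nH}$ is relatively stable if and only if $\mu_n(H)/E\mu_n(H)\to1$ in probability.*

To illustrate, let $d=1$ and let $K$ be a regular even kernel whose first nonzero moment of positive order has order $s$ and converges absolutely. Then $\liminf n^{s/(2s+1)}\inf_h\mu_n(h)>0$ for all $f$ (Devroye, 1988b; see Section 2 of Devroye, 1988a). So the second part of Theorem 5 applies to every density. For the normal kernel and any $f$, Theorem 2 shows that the supremum in that part is $O(n^{-1/10}\sqrt{\log\log n})$ almost surely.

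## 6. Proofs of Theorems 2–5

We first show that $Z_{nh}$ varies slowly with $n$. The proof uses the martingale of Devroye (1988a), with a finer estimate of its differences. For random variables, $\|\cdot\|_p$ is the $L_p$ norm.

**Lemma 5.** *Let $K$ be regular and $\gamma=\beta/(4d+4\beta)$. For all $f$, all $h$, $1\le k\le n$ and $p\ge2$,*

$$\|Z_{n+k,h}-Z_{nh}\|_p\le Cp^2(k/n)^\gamma/\sqrt n.$$

*Proof of Lemma 5.* By rescaling, take $h=1$. Let $\sigma^2(x)$ be the variance of $K(x-X_1)$, and let $W_j=j(f_{jh}-Ef_{jh})$. Put $S=n(f_{nh}-f)$ and

$$V=n(f_{n+k,h}-f_{nh})=\frac n{n+k}(W_{n+k}-W_n)-\frac k{n+k}W_n.$$

Then $G:=n(J_{n+k,h}-J_{nh})=\int(|S+V|-|S|)$. Let $\Sigma_i$ be the $\sigma$-field generated by $X_1,\ldots,X_i$, and let $\zeta_i=E(G\mid\Sigma_i)-E(G\mid\Sigma_{i-1})$. We always have $|\zeta_i|\le4\kappa$.

Fix $i$ with $r=n-i\ge k$, and write $t=K(x-X_i)$. Let $G^\circ$ be obtained from $G$ by replacing $t$ by zero, so that $G^\circ$ does not depend on $X_i$. This replacement turns $S$ into $S-t$ and changes $V$ by at most $k|t|/n$. The second difference

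$$|S+V|-|S|-|S-t+V|+|S-t|$$

is at most $2\min(|t|,|V|)$ in absolute value, and it vanishes when $|S|>|t|+|V|$. Subtracting $G^\circ$ from $G$ does not affect $\zeta_i$, and so

$$\|\zeta_i\|_p\le\frac{2\kappa k}n+4\Big\|\int\Psi\Big\|_p,\qquad\Psi=E\big(\min(|t|,|V|)\,I_{[|S|\le|t|+|V|]}\mid\Sigma_i\big).$$

Put $\tau=(k/r)^{1/4}$ and $v=\tau\sigma\sqrt r$, and let $\|\cdot\|_p'$ be the $L_p$ norm conditional on $X_i$. At a fixed $x$,

$$M:=E(|V|\mid\Sigma_i)\le2\sigma\sqrt k+(k/n)|W_i|.$$

Bernstein's inequality gives $\|W_i\|_p'\le Cp(\sigma\sqrt n+1)$. Hence

$$\|M\|_p'\le Cp(\sigma\sqrt k+k/n)\le Cp\tau(v+1).$$

If $v\le1$, we use $\Psi\le\min(|t|,M)$. If $v>1$, we use

$$\Psi\le|t|\big(P(|S|\le|t|+v\mid\Sigma_i)+M/v\big).$$

The Berry–Esseen theorem, applied to the $r$ bounded summands of $W_n-W_i$, bounds this probability by $C(v+1)/(\sigma\sqrt r)\le C\tau$. Since $K$ is bounded, both cases give $\|\Psi\|_p'\le Cp\min(|t|,\tau)$.

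By (2), splitting at $|x|=\tau^{-1/(d+\beta)}$, we have $\int\min(|K|,\tau)\le C\tau^{\beta/(d+\beta)}$. Minkowski's inequality, conditional on $X_i$, now yields $\|\zeta_i\|_p\le Cp(k/r)^\gamma$.

There are $2k$ remaining indices. By Burkholder's (1973) inequality in the form $\|\sum\zeta_i\|_p\le Cp(\sum\|\zeta_i\|_p^2)^{1/2}$,

$$\|G-EG\|_p\le Cp^2\Big(k+\sum_{r=k}^n(k/r)^{2\gamma}\Big)^{1/2}\le Cp^2\sqrt n\,(k/n)^\gamma.\qquad\square$$

We use Lemma 5 with $p=\log N$. For any deterministic family of at most $N^C$ triples $(n,k,h)$ with $n\ge N$ and $0\le k\le\rho N$, where $\rho\le1$, it gives

$$E\max|Z_{n+k,h}-Z_{nh}|\le C\rho^\gamma\log^2N/\sqrt N.\tag{9}$$

*Proof of Theorem 2.* The case $L_n=\log n$ follows from Theorem 1 and the Borel–Cantelli lemma. Let $K$ be analytic, let $N$ be large, and put $\Delta_N^*=\max_{N\le n\le2N}\Delta_n$.

Suppose first that $EU_{2N,h}\le4$. Since $U_{nh}$ is nonnegative and nondecreasing in $n$, for $N\le n\le2N$ we have

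$$n|Z_{nh}|\le\max(U_{2N,h},4)\le4+2N\Delta_{2N}.$$

By Lemma 3, the logarithms of the other values of $h$ lie in at most $N^C$ deterministic unit intervals. By (2), there is a deterministic set $\mathcal H$ of at most $N^C$ points such that each of these $h$ satisfies $\|K_h-K_{h'}\|\le1/N$ for some $h'\in\mathcal H$.

Put $\rho=(\log N)^{-2/\gamma}$. Choose a set $\mathcal G$ of at most $C/\rho$ integers in $[N,2N]$ that contains both endpoints and has gaps at most $\rho N$. Compare each $n$ with the nearest point of $\mathcal G$ not exceeding it, and apply (9) for $h\in\mathcal H$. We obtain

$$E\Delta_N^*\le2E\max_{n\in\mathcal G}\Delta_n+C/\sqrt N\le C\sqrt{\log\log N/N},$$

where the last step uses Theorem 1 and a union bound over $\mathcal G$.

Each of $X_1,\ldots,X_{2N}$ affects $\Delta_N^*$ by at most $2\kappa/N$. By (3),

$$P\big(\Delta_N^*>E\Delta_N^*+3\kappa\sqrt{\log\log N/N}\big)\le(\log N)^{-9/4}.$$

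This is summable along $N=2^j$. □

For the lower bounds we divide the space into $m$ slabs. We then arrange that, as $h$ varies, the prevailing signs of the bias in the slabs run through all $2^m$ patterns. One of these patterns matches the signs of the fluctuations of the slab counts.

Let $\bar K$ be the first marginal of $K$. Fix $a\in(0,1/d)$, and choose $\delta>0$ with

$$\delta<a\beta/4,\qquad(d+6)\delta<1-ad.\tag{10}$$

Constants may now depend on $a$. All $o(1)$ terms are uniform in the indices $j$ and $\sigma$ below.

**Lemma 6.** *Let $K$ be regular. For each large $n$, let $m\le\log n$ be an integer, with $m\to\infty$. Let $g_j,\ell_j:R\to[-1,1]$, $1\le j\le m$, be measurable and $2\pi$-periodic, and let $t_\sigma\in[n^{-\delta},1]$ for $\sigma\in\{-1,1\}^m$. Assume that*

$$\sigma_j(\bar K_{t_\sigma}*g_j-\ell_j)$$

*is at least $n^{-\delta}$ on a proportion $2/3+o(1)$ of the period, and at most $-n^{-\delta}$ on a proportion $1/3+o(1)$. Put $h_\sigma=t_\sigma n^{-a}$.*

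*Then for each Lipschitz density $\varphi$ with compact support there are densities $f=f^{(n)}$, tending to $\varphi$ in $L_1$, under which*

$$E\max_\sigma Z_{nh_\sigma}>\frac1{12}\sqrt{\frac mn}\quad\text{for all large }n.$$

*Proof of Lemma 6.* In this proof, constants may also depend on $\varphi$. We begin with a device familiar from the theory of Young measures: fast oscillation separates the values of a function from its local averages. For an integer $M$, let $\nu_j(u)$ equal

$$\ell_j(u),\qquad\kappa+6,\qquad\text{or}\qquad3g_j(u)-\ell_j(u)-\kappa-6,$$

according as $Mu$ modulo $2\pi$ lies in the first, second or last third of $[0,2\pi)$.

For fixed $n$, as $M\to\infty$, we have $\nu_j\to g_j$ in the weak-star topology of $L_\infty$. Hence $\bar K_{t_\sigma}*(\nu_j-g_j)\to0$, and the convergence is uniform by equicontinuity and periodicity. Choose $M$ so large that these finitely many functions are bounded by $n^{-\delta}/2$. Require also that, within a period and up to measure $1/n$, one third of each set in the hypothesis falls under the first case.

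Put $e_{j\sigma}=\bar K_{t_\sigma}*\nu_j-\nu_j$. It is at most $-1$ in the second case and at least $1$ in the third. Let $w_{j\sigma}$ be the sign of $e_{j\sigma}$ where $|e_{j\sigma}|\ge n^{-\delta}/2$, and zero elsewhere. With $\langle\cdot\rangle$ denoting the mean over a period,

$$\langle w_{j\sigma}\rangle=\sigma_j/9+o(1),\qquad\langle|w_{j\sigma}|\rangle=1-o(1).\tag{11}$$

Partition $R^d$ according to $x_1$ into slabs $B_1,\ldots,B_m$ of $\varphi$-probability $1/m$. Put $\varphi_j=\varphi I_{B_j}$ and

$$f(x)=c_n\sum_j\varphi_j(x)\big(1+n^{-\delta}\nu_j(n^ax_1)\big),$$

where $c_n$ is the normalizing constant. The $\nu_j$ are uniformly bounded, so $c_n=1+O(n^{-\delta})$ and $f=\varphi\,(1+O(n^{-\delta}))$.

We have $\|\varphi_j(\cdot-y)-\varphi_j\|\le C\min(1,|y|)$. By (2), for $h\le n^{-a}$,

$$\int|K_h(y)|\,\|\varphi_j(\cdot-y)-\varphi_j\|\,dy\le Cn^{-a\beta/2}.\tag{12}$$

Consequently the bias $b_\sigma=K_{h_\sigma}*f-f$ satisfies

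$$b_\sigma(x)=c_nn^{-\delta}\sum_j\varphi_j(x)e_{j\sigma}(n^ax_1)+\rho_\sigma(x),\qquad\|\rho_\sigma\|\le Cmn^{-a\beta/2}.$$

Define $G_\sigma$ by requiring, for $x\in B_j$,

$$w_{j\sigma}(n^ax_1)\ne0,\qquad\varphi(x)\ge4n^{-\delta},\qquad|\rho_\sigma(x)|\le n^{-2\delta}\varphi(x)/8.$$

On $G_\sigma$ the bias has the sign of $w_{j\sigma}(n^ax_1)$, and $|b_\sigma|\ge n^{-3\delta}$. The last two requirements fail on a set of $\varphi$-probability $O(n^{-\delta}+mn^{2\delta-a\beta/2})=o(1/m)$.

For any $2\pi$-periodic $w$ bounded by one, averaging the translates of $\varphi_j$ over a period shows that $\int\varphi_j(x)w(n^ax_1)\,dx=\langle w\rangle/m+O(n^{-a})$. With $s_\sigma=I_{G_\sigma}\operatorname{sign}b_\sigma$, we thus obtain from (11)

$$m\int\varphi_js_\sigma=\sigma_j/9+o(1),\qquad\int_{G_\sigma^c}\varphi=o(1).\tag{13}$$

Now let $h=h_\sigma$ and $W=f_{nh}-Ef_{nh}$. Write

$$J_{nh}=\int_{G_\sigma}|b_\sigma|+\Lambda_\sigma+R_\sigma+Y_\sigma,\qquad\Lambda_\sigma=\int s_\sigma W,\qquad Y_\sigma=\int_{G_\sigma^c}|f_{nh}-f|.$$

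The remainder satisfies $0\le R_\sigma\le2\int_{G_\sigma}|W|I_{[|W|>n^{-3\delta}]}$. Therefore

$$Z_{nh_\sigma}\ge\Lambda_\sigma-ER_\sigma-|Y_\sigma-EY_\sigma|.\tag{14}$$

Since $f$ and $K$ are bounded, Bernstein's inequality gives $P(|W(x)|>n^{-3\delta})\le2\exp(-cn^{1-6\delta}h^d)$. Moreover $|W|\le Cn$, and $G_\sigma$ lies in the support of $\varphi$. By (10), $ER_\sigma=O(1/n)$.

Deleting the term of $X_i$ changes $Y_\sigma$ by at most $n^{-1}\int_{G_\sigma^c}|K_h(x-X_i)|\,dx$. The martingale differences of $Y_\sigma$ are therefore bounded by $2\kappa/n$. By (12) and (13), their conditional variances are at most

$$\kappa n^{-2}\int_{G_\sigma^c}|K_h|*f=o(n^{-2}).$$

It follows from (4) that $E\max_\sigma|Y_\sigma-EY_\sigma|=o(\sqrt{m/n})$.

Finally, let $N_j$ be the number of observations in $B_j$, and let $p_j=\int_{B_j}f\sim1/m$. By (12), $\|K_h*(fI_{B_j}/p_j)-m\varphi_j\|=o(1)$. So (13) gives

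$$E(\Lambda_\sigma\mid N_1,\ldots,N_m)=\sum_j(N_j/n-p_j)\big(\sigma_j/9+o(1)\big),$$

with deterministic $o(1)$ terms. Choose $\sigma_j$ to be the sign of $N_j/n-p_j$. By the normal approximation to the binomial,

$$E\max_\sigma\Lambda_\sigma\ge\Big(\frac19-o(1)\Big)\sum_jE|N_j/n-p_j|=\Big(\frac19-o(1)\Big)\sqrt{\frac{2m}{\pi n}}.$$

Since $\sqrt{2/\pi}/9>1/12$, the lemma follows from (14). □

*Proof of Theorems 3 and 4.* We verify the hypothesis of Lemma 6 for each class of kernels, and then pass to a fixed density. For Theorem 3 we may take $a=1/(2d)$.

*Regular kernels.* Let $\chi$ be $2\pi$-periodic, equal to $1/2$ on $[0,4\pi/3)$ and to $-1$ on $[4\pi/3,2\pi)$. As $T\to0$, $\langle|\bar K_T*\chi-\chi|\rangle\to0$. Since $\langle\chi\rangle=0$, we also have

$$\sup|\bar K_T*\chi|\le\sup_{0\le y\le2\pi}\|\bar K_T-\bar K_T(\cdot-y)\|\le CT^{-\beta}.$$

Put $m=\lfloor\frac12\log_2\log n\rfloor$, $N=2^m$, $Q=\lceil\log n\rceil$ and $A=Q^{\beta/2}$. List the sign vectors as $\sigma^1,\ldots,\sigma^N$, and set

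$$g_j(u)=\sum_{i=1}^NA^{i-N-1}\sigma_j^i\,\chi(Q^{2i}u),\qquad\ell_j=0,\qquad t_{\sigma^l}=Q^{-2l-1}.$$

For large $n$ we have $|g_j|\le1$. For $t=t_{\sigma^l}$,

$$A^{N+1-l}(\bar K_t*g_j)(u)=\sum_{i=1}^NA^{i-l}\sigma_j^i\,(\bar K_{Q^{2(i-l)-1}}*\chi)(Q^{2i}u).$$

The terms with $i<l$ add up to $O(1/A)$. Those with $i>l$ add up to at most $C\sum_{k\ge1}A^kQ^{-\beta k}=O(1/A)$ in absolute value. The term $i=l$ differs from $\sigma_j^l\chi(Q^{2l}u)$ by $o(1)$ in mean. Both $A^{N+1}$ and $Q^{2N+1}$ are $n^{o(1)}$. Hence Lemma 6 applies, with $m\asymp\log\log n$.

*Oscillating kernels.* Choose $z\in R$, $\eta>0$ and an integer $Q\ge2$ such that every interval of length $Q$ contains an interval of length $1/Q$ on which $\psi\ge z+2\eta$, and another on which $\psi\le z-2\eta$. Take $m=\lfloor c_1\log n\rfloor$, with $c_1\in(0,1)$ so small that $Q^{4m}=o(n)$ and $Q^{4m\alpha}=o(n^\delta)$. Put $\lambda_j=Q^{2m+2j}$.

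Given $\sigma$, start from $I_0=[1-Q^{-2m-1},1]$. Choose nested intervals $I_j$ of length $Q^{-2m-2j-1}$ such that

$$\sigma_j(\psi(\lambda_jt)-z)\ge2\eta\quad\text{for }t\in I_j.$$

This is possible because $\lambda_jI_{j-1}$ has length $Q$. The numbers $(n/k)^a$, $k\ge n$, have gaps at most $1/n$, so $I_m$ contains one of them, say $t_\sigma=(n/k_\sigma)^a$. Then

$$h_\sigma=k_\sigma^{-a},\qquad0\le k_\sigma-n\le CnQ^{-2m}.\tag{15}$$

Since $t_\sigma\to1$ and $\lambda_j\to\infty$ uniformly, for large $n$,

$$\sigma_j\big(\hat K(\lambda_jt_\sigma)-z\lambda_j^{-\alpha}\big)\ge\eta\lambda_j^{-\alpha}\ge2n^{-\delta}.$$

Let $g_j(u)=\cos(\lambda_ju)$, so that $\bar K_t*g_j=\hat K(\lambda_jt)g_j$. Put $\ell_j=z\lambda_j^{-\alpha}g_j$ where $g_j>1/2$, and $\ell_j(u)=\operatorname{sign}\sin(\lambda_ju)$ elsewhere. The function $\sigma_j(\bar K_{t_\sigma}*g_j-\ell_j)$ is at least $n^{-\delta}$ on the third of the period where $g_j>1/2$. It is $1+o(1)$ on another third, and $-1+o(1)$ on the remaining third. Hence Lemma 6 applies, with $m\asymp\log n$. This proves the first assertion of Theorem 3 in both cases.

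*A fixed density.* For Theorem 3, put $\Gamma_n=\Delta_n$. For Theorem 4, put $\Gamma_n=\max_{n\le k\le2n}|Z_{kh_k}|$. In the latter case, (9) and (15) give

$$E\max_\sigma|Z_{k_\sigma h_\sigma}-Z_{nh_\sigma}|\le CQ^{-2m\gamma}\log^2n/\sqrt n=o(n^{-1/2}).$$

In all cases, then, the densities $f^{(n)}$ of Lemma 6 belong for large $n$ to

$$O_n=\big\{f:E_f\Gamma_n>\tfrac1{13}\sqrt{m/n}\big\}.$$

Samples of size $2n$ from $f$ and $f'$ can be coupled so as to agree with probability at least $1-n\|f-f'\|$. When they agree, all corresponding errors differ by at most $\|f-f'\|$. As the errors are bounded, $E_f\Gamma_n$ is continuous in $f$, and $O_n$ is open.

Lipschitz densities with compact support are dense, so $\bigcup_{n\ge N}O_n$ is open and dense for each $N$. By Baire's theorem, the densities that lie in infinitely many $O_n$ form a residual set. For $f\in O_n$, inequality (3) gives

$$P\big(\Gamma_n\ge\tfrac1{26}\sqrt{m/n}\big)\ge1-e^{-cm}.$$

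The probability that infinitely many of these events occur is at least the upper limit of their probabilities. For $f$ in the residual set this upper limit is one. Both theorems follow. □

*Proof of Theorem 5.* Both $|J_{nH}-\mu_n(H)|$ and $|\inf_hJ_{nh}-\inf_h\mu_n(h)|$ are at most $\Delta_n$, so the first part follows from Theorem 1. The uniform convergence of the ratio follows from Theorem 2. Finally, write

$$\frac{J_{nH}}{EJ_{nH}}=\frac{J_{nH}}{\mu_n(H)}\cdot\frac{\mu_n(H)}{E\mu_n(H)}\cdot\frac{E\mu_n(H)}{EJ_{nH}}.$$

The first factor tends to one almost surely. The third tends to one because $|EJ_{nH}-E\mu_n(H)|\le E\Delta_n=o(\inf_h\mu_n(h))$. □
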